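\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\abs}[1]{\left| #1 \right|}

\title{A Short Proof of the Local Limit Theorem\\ for Monotone Sums of Independent Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a sum of independent integer variables with finite third moments and positive total variance, and suppose that the modulus of its characteristic function is non-increasing on $[0,\pi]$. Aamand, Alon, Houen and Thorup proved that the point probabilities of $X$ are within $O(\tau^2)$ of the corresponding normal density, where $\tau$ is the Lyapunov ratio. This note gives a short, self-contained proof. It rests on one inequality for characteristic functions that holds on the whole real line, and it needs no case distinctions and no separate moment lemma. The proof gives the explicit bound $72\tau^2$ by way of a finer estimate.
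\end{abstract}

\section{Introduction}

This note gives a simpler proof of a theorem of Aamand, Alon, Houen and Thorup~\cite{AAHT} on the point probabilities of a sum of independent integer variables. Following them, call a random integer variable $X$ \emph{monotone} if $\lambda\mapsto|\E[e^{i\lambda X}]|$ is non-increasing on $[0,\pi]$. Bernoulli, Poisson and geometric variables are examples. Section~\ref{sec:mean} contains the whole proof. Section~\ref{sec:tail} records what the result gives after exponential tilting.

The setting is as follows. Let $(X_j)_{j\in[k]}$ be $k$ independent integer variables with finite third moments, and write
\[
\mu_j=\E[X_j],\qquad \sigma_j^2=\Var[X_j],\qquad \eta_j=\E[|X_j-\mu_j|^3].
\]
Let $X$, $\mu$, $\sigma^2$ and $\eta$ be the sums over $j\in[k]$ of $X_j$, $\mu_j$, $\sigma_j^2$ and $\eta_j$, respectively. Assume that $\sigma>0$, and let $\tau=\eta/\sigma^3$ be the Lyapunov ratio.

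\begin{theorem}\label{thm:main}
In this setting, if $X$ is monotone and $\mu+t\sigma$ is an integer, then
\begin{equation}\label{eq:main}
\abs{\Pr[X=\mu+t\sigma]-\frac{e^{-t^2/2}}{\sqrt{2\pi}\,\sigma}}
\;\le\;\frac{12}{\pi}\cdot\frac{\tau}{\sigma}+e^{-1/(64\tau^2)}
\;\le\;72\,\tau^2 .
\end{equation}
\end{theorem}

\begin{remark}
The outer inequality is Theorem~1 of~\cite{AAHT}, with $72$ for its unspecified universal constant. (That theorem is vacuous when a third moment is infinite.) As there, only the sum has to be monotone. Since characteristic functions multiply, this holds whenever all the summands are monotone.
\end{remark}

The plan of the proof is taken from~\cite{AAHT}. One applies Fourier inversion, compares the characteristic function with the Gaussian one up to a cutoff, and uses monotonicity beyond the cutoff. To carry this out, the authors of~\cite{AAHT} prove a lemma on third moments of integer variables, reduce to large $\sigma$ and small $\tau$, and cut at $\sqrt{8\log(1/\tau)}/\sigma$. They then make two Taylor expansions: one for the modulus at the cutoff, and one for the complex logarithm below it.

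Another route is through the classical estimate behind the Berry--Esseen theorem~\cite[p.~109]{Petrov}: for $|s|\le1/(4\tau)$, the characteristic function of $(X-\mu)/\sigma$ at $s$ is within $16\tau|s|^3e^{-s^2/3}$ of $e^{-s^2/2}$. Together with the moment lemma, this also gives~\eqref{eq:main} up to constants, but it only moves the work into that estimate. Its usual proof takes logarithms for $|s|$ up to order $\tau^{-1/3}$ and uses a separate bound on the modulus for larger $|s|$; see Vershynin's recent exposition~\cite[Section~4]{Vershynin}. As he points out in his Remark~4.2, the logarithmic expansion cannot hold everywhere, since characteristic functions may vanish. Feller~\cite[XVI.5]{Feller} avoids logarithms by telescoping, but needs separate majorants for the factors.

The simplification here is to bound the distance from $1$ of the \emph{ratio} of the two characteristic functions. The resulting inequality (Lemma~\ref{lem:ratio}) holds at every frequency, and it passes from the summands to the sum by expanding a product. It replaces both Taylor expansions of~\cite{AAHT}. At the frequency $2\pi$ it also replaces the moment lemma and shows that the cutoff is at most $\pi$, so the preliminary reductions disappear.

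Several ingredients are classical. Comparing each summand with a normal variable of the same variance is Lindeberg's idea~\cite{Lindeberg}, and the cutoff is the one in~\cite{Petrov}. The moment inequality obtained at $2\pi$ is a weak form of von Mises' inequality for lattice distributions, whose connection with bounds on characteristic functions is known; see Shevtsova~\cite{Shevtsova}. Two-term error bounds like the one in~\eqref{eq:main} also occur in local limit theorems for densities, for instance in Bobkov and G\"otze~\cite[Theorem~7.1]{BG}.

\section{Point Probabilities Around the Mean}\label{sec:mean}

This section proves Theorem~\ref{thm:main}. Write
\[
F(\lambda)=\E[e^{i\lambda(X-\mu)}]\qquad\text{and}\qquad G(\lambda)=e^{-\sigma^2\lambda^2/2}.
\]
The one lemma needed uses neither integrality nor monotonicity.

\begin{lemma}\label{lem:ratio}
For every $\lambda\in\R$,
\[
\abs{\frac{F(\lambda)}{G(\lambda)}-1}\le e^{\eta|\lambda|^3}-1 .
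\]
\end{lemma}

\begin{proof}
Fix $\lambda$, let $N$ be standard normal, and put
\[
f_j=\E[e^{i\lambda(X_j-\mu_j)}],\qquad
g_j=\E[e^{i\lambda\sigma_jN}]=e^{-\sigma_j^2\lambda^2/2},\qquad
r_j=\eta_j|\lambda|^3 .
\]
Jensen's inequality gives $\sigma_j^3\le\eta_j$, and $\E[|N|^3]=\sqrt{8/\pi}<2$. The variables $X_j-\mu_j$ and $\sigma_jN$ have the same first two moments, so Taylor's bound $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ gives
$|f_j-g_j|\le(r_j+2r_j)/6=r_j/2$.
Also $\sigma_j^2\lambda^2\le r_j^{2/3}\le1+r_j$, so $1/g_j\le2e^{r_j/2}$. Hence $z_j=f_j/g_j-1$ satisfies
\[
|z_j|\le r_je^{r_j/2}\le 2\sinh(r_j/2)\,e^{r_j/2}=e^{r_j}-1 .
\]
By independence, $F(\lambda)/G(\lambda)=\prod_j(1+z_j)$. Expanding the product gives
\[
\Bigl|\prod_{j}(1+z_j)-1\Bigr|\le\prod_{j}(1+|z_j|)-1\le\prod_j e^{r_j}-1=e^{\eta|\lambda|^3}-1 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ratio} and $e^x-1\le xe^x$, for all real $\lambda$,
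\begin{equation}\label{eq:two}
|F(\lambda)|\le e^{\eta|\lambda|^3-\sigma^2\lambda^2/2}
\qquad\text{and}\qquad
|F(\lambda)-G(\lambda)|\le\eta|\lambda|^3\,e^{\eta|\lambda|^3-\sigma^2\lambda^2/2}.
\end{equation}
Let $\delta=\sigma^2/(4\eta)=1/(4\sigma\tau)$. For $|\lambda|\le\delta$, the exponent in~\eqref{eq:two} is at most $-\sigma^2\lambda^2/4$. Since $X$ is integer-valued, $|F(2\pi)|=1$, so the exponent is non-negative at $\lambda=2\pi$. This says that $2\pi\eta\ge\sigma^2/2$, that is, $\delta\le\pi$.

Fourier inversion on $\Z$ and on $\R$ gives
\[
\Pr[X=\mu+t\sigma]=\frac1{2\pi}\int_{-\pi}^{\pi}F(\lambda)e^{-it\sigma\lambda}\,d\lambda,
\qquad
\frac{e^{-t^2/2}}{\sqrt{2\pi}\,\sigma}=\frac1{2\pi}\int_{\R}G(\lambda)e^{-it\sigma\lambda}\,d\lambda .
\]
As $|F|$ is even and $X$ is monotone, $|F(\lambda)|\le|F(\delta)|\le e^{-\sigma^2\delta^2/4}$ for $\delta\le|\lambda|\le\pi$. The left-hand side $\Delta$ of~\eqref{eq:main} therefore satisfies
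\begin{align*}
2\pi\Delta
&\le\int_{|\lambda|\le\delta}|F-G|\,d\lambda
 +\int_{|\lambda|>\delta}G\,d\lambda
 +\int_{\delta<|\lambda|\le\pi}|F|\,d\lambda\\
&\le\int_{\R}\eta|\lambda|^3e^{-\sigma^2\lambda^2/4}\,d\lambda
 +\int_{\R}\frac{|\lambda|}{\delta}\,e^{-\sigma^2\lambda^2/2}\,d\lambda
 +2\pi e^{-\sigma^2\delta^2/4}\\
&=\frac{16\tau}{\sigma}+\frac{8\tau}{\sigma}+2\pi e^{-1/(64\tau^2)} .
\end{align*}
This is the first inequality in~\eqref{eq:main}. The second follows from $1/\sigma=4\tau\delta\le4\pi\tau$ and $e^{-x}\le1/(ex)$ for $x>0$, because $48+64/e<72$.
\end{proof}

\section{Point Probabilities Far from the Mean}\label{sec:tail}

For large $|t|$, the error in~\eqref{eq:main} exceeds the main term. The remedy used in~\cite{AAHT} is the classical one of exponential tilting. Their argument applies unchanged, and it is repeated here only to state the resulting bound.

Let $I$ be the interval on which $M(\theta)=\E[e^{\theta X}]$ is finite. The \emph{tilt} of $X$ by $\theta\in I$ is the integer variable that takes the value $n$ with probability $\Pr[X=n]e^{\theta n}/M(\theta)$. In the terminology of~\cite{AAHT}, $X$ is \emph{strongly monotone} if $I\ne\{0\}$ and all these tilts are monotone.

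\begin{theorem}\label{thm:tail}
Let $X=\sum_{j\in[k]}X_j$ be a non-constant, strongly monotone sum of independent integer variables. Let $n\in\Z$, and suppose that the tilt of $X$ by some $\theta$ in the interior of $I$ has mean $n$. Let $Y_j$ be independent tilts of the $X_j$ by $\theta$, and let $\sigma_Y$ and $\tau_Y$ be the standard deviation and Lyapunov ratio of $Y=\sum_jY_j$. Then
\[
\Pr[X=n]=M(\theta)e^{-\theta n}\left(\frac1{\sqrt{2\pi}\,\sigma_Y}+R\right),
\qquad
|R|\le\frac{12}{\pi}\cdot\frac{\tau_Y}{\sigma_Y}+e^{-1/(64\tau_Y^2)}\le72\,\tau_Y^2 .
\]
\end{theorem}

\begin{proof}
By independence, $M$ is the product of the moment generating functions of the $X_j$. Each of these is therefore finite near $\theta$, so each $Y_j$ is defined and has all moments. Summing the product of the tilted probabilities over all integer vectors with sum $m$ gives $\Pr[Y=m]=\Pr[X=m]e^{\theta m}/M(\theta)$. Thus $Y$ is the tilt of $X$, so it is monotone, is non-constant and has mean $n$. Apply Theorem~\ref{thm:main} to $Y$ with $t=0$.
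\end{proof}

The following example, which could also be treated by Stirling's formula, shows that the two error bounds can differ considerably.

\begin{example}
Let $\Pr[X_j=s]=(1-p)p^s$ for all $j\in[k]$ and integers $s\ge0$, where $0<p<1$, and let $n\ge k$. Tilting replaces $p$ by $q=pe^\theta<1$. The characteristic function of a tilted summand has squared modulus $(1-q)^2/(1+q^2-2q\cos\lambda)$, so $X$ is strongly monotone. Take $q=n/(n+k)$. Then $Y_j$ has mean $m=n/k\ge1$ and variance $m(m+1)$, and
\[
m^3\le\E[|Y_j-m|^3]\le\E[Y_j^3]+m^3=7m^3+6m^2+m\le14m^3 .
\]
Hence $\sigma_Y=\Theta(n/\sqrt k)$ and $\tau_Y=\Theta(1/\sqrt k)$. The bound $72\tau_Y^2$ gives a relative error of $O(n/k^{3/2})$. The finer bound gives $O(k^{-1/2}+ne^{-ck})$ for an absolute constant $c>0$, which tends to zero with $k$ throughout the range $k\le n\le e^{ck/2}$.
\end{example}

\end{document}
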